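# Cross-Category Complementarity Without a Common Purchase Order: A Dichotomy and Tight Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customers who buy complementary products do not all choose them in the same order, yet a store offers all of them the same assortments. We study assortment optimization under Markovian cross-category complementarity when the order of choices is random. We prove a dichotomy that covers every distribution of orders. If the distribution is memoryless, one linear program finds optimal assortments and prices. Otherwise, the problem has no polynomial-time approximation scheme unless P = NP. The tractable side includes a model of two-way complementarity on category graphs with cycles. For mixtures of customer classes, each with its own dependency forest, we determine the best possible approximation ratio exactly. It is the value of an explicit matrix game. In particular, the $1/2$-approximation of El Housni, Sun, and Udwani for bidirectional complementarity is optimal, and the optimal ratio for $m$ mutually complementary categories is $\lfloor m^2/4\rfloor/(m(m-1))$. Our lower bounds come from a general reduction that turns any gain from personalizing assortments to the purchase order into NP-hardness of approximation.

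## 1. Introduction

One shopper picks a pasta and then looks for a sauce. Another starts from the sauce. In both cases the first choice shapes the second, but the retailer must serve both shoppers from the same shelves. As the number of related categories grows, it becomes less plausible that everyone moves through them in one order.

El Housni et al. (2025) showed that complementarity is tractable when such a common order exists. In their model, a purchase in one category sets the initial state of a Markov chain (MC) choice model in the next. If the dependencies form a directed acyclic graph (DAG), backward induction finds optimal assortments. For two categories visited in either order, they give a $1/2$-approximation. They ask whether this bidirectional problem admits a better guarantee or an exact algorithm, and they leave joint assortment and price optimization open.

In this paper, we answer these questions as part of a more general one. Which patterns of purchase order allow exact optimization, and how much revenue can an efficient algorithm guarantee for the others?

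### 1.1. Summary of Our Results

We keep the MC model within categories and the Markovian transitions between them. We replace the DAG by an *order profile*, which assigns a weight to every chain of influence between categories.

**A dichotomy.** A profile is *memoryless* if the way a customer continues from a category does not depend on how she reached it. For these profiles, assortments and prices from finite menus can be optimized exactly in polynomial time (Theorem 1). For every other profile, the assortment problem is NP-hard to approximate within an explicit constant (Theorem 3).

Memoryless profiles can contain cycles. This gives an exactly solvable model in which categories influence one another in both directions. With two categories, it fits any positive joint purchase distribution at the full assortments.

**Tight thresholds.** Suppose that each customer class follows its own dependency forest. We define a number $\alpha$ from the forests alone, give an $\alpha$-approximation, and prove that every larger constant is NP-hard to achieve (Theorem 4). The threshold is the same for all positive class probabilities. Some special cases follow.

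| Purchase orders | Optimal ratio |
|---|---|
| Two categories, either order | $1/2$ |
| $m$ categories, any one of which may anchor all the others | $\lfloor m^2/4\rfloor/(m(m-1))$, which tends to $1/4$ |
| An anchor influences its neighbors in a bipartite graph | $1/2$ |
| $k$ classes, each following a chain through the same $m\ge3$ categories | $1/k$ |

**Personalization and hardness.** Suppose that, in a single instance, common assortments earn only a fraction $\beta$ of what order-specific assortments earn. When no order repeats a category, we show that beating $\beta$ is NP-hard (Theorem 2). For all such profiles, the worst-case value of this fraction is therefore exactly the threshold for estimating the optimal revenue.

*Outline.* Section 2 presents the model. Section 3 solves the memoryless case. Section 4 proves the reduction and the dichotomy. Section 5 determines the thresholds for mixtures, and Section 6 concludes.

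### 1.2. Related Work

**Assortment optimization with complementarity.** The closest work is El Housni et al. (2025). Logit-based models are generally NP-hard, for both one-way complementarity (Ke and Wang 2022) and two-way complementarity (Chen et al. 2022, Tulabandhula et al. 2023). He et al. (2026) prove near-linear inapproximability for a general logit-based multi-purchase model. Positive results include a $0.74$-approximation for two categories (Chen et al. 2022) and an approximation scheme for group-level interactions (Jasin et al. 2024). Our two-way model specifies a basket through conditional choices, as in Russell and Petersen (2000) and the dependency networks of Heckerman et al. (2000).

**Markov chain choice and dynamic programming.** Our linear program extends those of Blanchet et al. (2016) and Feldman and Topaloglu (2017). We model prices as in Dong et al. (2019). The proof of Theorem 1 combines two classical tools: the realization of weighted automata (Carlyle and Paz 1971) and transient dynamic programming (Veinott 1969). El Housni and Topaloglu (2023) study the value of personalized assortments under logit mixtures.

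**Hardness of approximation.** Converting a relaxation gap into hardness follows the program of Raghavendra (2008), although our reduction starts from ordinary Label Cover. It adapts the partition systems of Lund and Yannakakis (1994) and Feige (1998), with an averaging step similar to fortification (Moshkovitz 2014). The instance in Section 5 uses geometrically spaced prices, as in Aouad et al. (2018). It is related to acyclic graphs with small directed cuts (Alon et al. 2007), and its analysis uses a multiscale martingale argument of the kind found in Guruswami et al. (2008) and Drucker (2013).

## 2. Model

### 2.1. Order Profiles

Each category $W$ has products $\mathbf N_W$ and a no-purchase option $0_W$. Write $\mathbf N_W^+=\mathbf N_W\cup\{0_W\}$. The price vector $r^W$ is nonnegative, with $r^W_{0_W}=0$.

The MC model of $W$ has an arrival distribution $\psi^W$ and a transition matrix $\rho^W$, under which $0_W$ is reachable from every product. A customer follows the chain until she reaches an offered product or $0_W$. Given an assortment $S_W$, let $K_W=K_W(S_W)$ be the stochastic matrix whose $(\ell,k)$ entry is the probability of choosing $k$ from the initial state $\ell$.

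The categories are the vertices of a finite directed graph, which may have cycles and parallel edges. Each edge $e=(U,W)$ has a stochastic matrix $\Lambda^e=(\lambda^e_{k\ell})$. Row $k$ is the distribution of the initial state in $W$ after the choice $k\in\mathbf N_U^+$.

Consider a walk $p=(W_0,e_1,W_1,\dots,e_d,W_d)$ of length $|p|=d\ge0$. A customer who chooses along $p$ selects, in its last category, an option with expected price

$$R_p(S)=\psi^{W_0}K_{W_0}\Lambda^{e_1}K_{W_1}\cdots\Lambda^{e_d}K_{W_d}\,r^{W_d}.\tag{1}$$

An *order profile* assigns a nonnegative rational weight $w(p)$ to every walk, with $|w|=\sum_pw(p)<\infty$. In applications, $w(p)$ is the probability that the customer pays for a choice reached through $p$. The problem $\mathrm P(w)$ is

$$\mathrm{OPT}=\max_S R_w(S),\qquad R_w(S)=\sum_p w(p)R_p(S).$$

The graph and the profile are fixed. The products and their rational parameters form the input.

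**Prices.** In the joint assortment and pricing problem, each product $k$ has a finite menu $M_k$ of pairs $(r,\theta)$ with $r\ge0$ and $\theta\in[0,1]$. The retailer selects one pair. On each visit to $k$, the customer buys at price $r$ with probability $\theta$ and otherwise moves on. Formula (1) applies with the resulting choice matrices and prices. The assortment problem is the case $M_k=\{(r_k,1),(0,0)\}$. Our algorithms allow arbitrary menus, and our lower bounds use only assortments.

**Benchmarks.** A *personalized policy* lets the decision at $W_i$ in (1) depend on the prefix $(W_0,e_1,\dots,W_i)$. Let $\mathrm{PERS}$ be the supremum of its revenue.

A *randomized policy* fixes a distribution over assortments for each category and draws from it independently at each visit. This replaces each $K_W$ in (1) by its mean. Let $\mathrm{RAND}$ be the supremum of its revenue. If no walk of positive weight repeats a category, the revenue is affine in each $K_W$ separately, so $\mathrm{RAND}=\mathrm{OPT}$.

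### 2.2. Special Case: Mixtures of Forests

A customer belongs to class $c$ with rational probability $\gamma_c>0$. The class has a directed forest $F_c$ on a subset of the categories. Every non-root category has one parent, and no category is isolated. The customer follows the model of El Housni et al. (2025) on $F_c$.

The classes share the within-category models and the prices. Each class has its own edges and edge matrices. Thus $w(p)$ is the sum of $\gamma_c$ over the forests in which $p$ is a path starting at a root.

The bidirectional model has the two forests $A\to B$ and $B\to A$. More generally, a digraph defines an *anchor model*. It has one class for each category $U$ with an outgoing arc, and that class follows the star from $U$ to its out-neighbors.

### 2.3. Special Case: The Revision Model

Here the customer may reconsider earlier choices. Give each category $W$ and each edge $e$ nonnegative weights satisfying $\omega_W+\sum_{e=(U,W)}\omega_e=1$. Assume that every category is reachable, through edges of positive weight, from some category $U$ with $\omega_U>0$.

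The customer holds a tentative choice $i_U$ in each category and repeatedly sweeps through the categories in a fixed order. At $W$, she draws an initial state from

$$\omega_W\psi^W+\sum_{e=(U,W)}\omega_e\lambda^e_{i_U,\cdot}$$

and replaces $i_W$ by the resulting MC choice. She buys a basket drawn from a stationary distribution of the sweep.

**Lemma 1.** *The expected revenue of the revision model is $R_w$, where $w(p)=\omega_{W_0}\prod_{i=1}^{d}\omega_{e_i}$.*

*Proof.* Each coordinate is updated once per sweep. In stationarity, it therefore has the same marginal $q_W$ before and after its update. Hence
$$q_W=\Big(\omega_W\psi^W+\sum_{e=(U,W)}\omega_e\,q_U\Lambda^e\Big)K_W.$$
Substitute this identity into itself repeatedly. The weight of the remainder tends to zero by the reachability assumption. Multiplying by $r^W$ and summing over $W$ gives the claim. ∎

On a DAG swept in topological order, with $\omega_W=1$ at roots and $0$ elsewhere, this is the pooled-arrival model of El Housni et al. (2025).

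For two categories, take any positive distribution $P$ on $\mathbf N_A^+\times\mathbf N_B^+$. With small $\omega_A,\omega_B>0$, we can make the two arrival rules equal the two conditional distributions of $P$. At the full assortments, the sweep is then a Gibbs sampler and the basket has distribution $P$. When a product is removed, its effect can spread in both directions.

## 3. Assortment and Price Optimization for Memoryless Orders

If a walk $a$ ends where a walk $b$ begins, write $ab$ for their concatenation. Either walk may have length zero.

**Definition 1.** A profile is *memoryless* if, for every category $W$, all walks $a,a'$ ending at $W$, and all walks $b,b'$ starting at $W$,
$$w(ab)\,w(a'b')=w(ab')\,w(a'b).\tag{2}$$

**Lemma 2.** *A profile is memoryless if and only if there are nonnegative rationals $s_W,t_e,z_W$ with*
$$w(p)=s_{W_0}\,t_{e_1}\cdots t_{e_d}\,z_{W_d}.$$
*They can be chosen so that $\sum_{d\ge0}T^d$ converges, where $T_{UW}=\sum_{e=(U,W)}t_e$.*

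The proof is in Appendix A. In particular, the revision model is memoryless.

For a vector $h$ indexed by all options of all categories, and for $k\in\mathbf N_W^+$, define the continuation value
$$c_k(h)=\sum_{e=(W,X)}t_e\sum_{\ell\in\mathbf N_X^+}\lambda^e_{k\ell}h_\ell.$$
Set $(\Phi h)_{0_W}=c_{0_W}(h)$. For each product $k\in\mathbf N_W$, set
$$(\Phi h)_k=\max_{(r,\theta)\in M_k}\Big\{\theta\big(z_Wr+c_k(h)\big)+(1-\theta)\sum_{\ell\in\mathbf N_W^+}\rho^W_{k\ell}h_\ell\Big\}.\tag{3}$$

> **Algorithm 1 (Memoryless orders).**
> 1. Solve the linear program $\min\{\sum_k h_k: h\ge\Phi h\}$.
> 2. For every product, select a pair attaining the maximum in (3) at the solution.

**Theorem 1.** *For a memoryless profile, Algorithm 1 finds optimal assortments and prices in polynomial time, and $\mathrm{OPT}=\mathrm{PERS}$. This remains true when the graph and the factors of Lemma 2 are part of the input.*

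*Proof.* We first show that $\Phi$ is a contraction. Let $\xi=(I-T)^{-1}\mathbf 1$, so that $\xi>0$ and $T\xi=\xi-\mathbf 1$. Let $\tau_k$ be the expected number of steps from $k$ to $0_W$ when nothing is offered. Put $y_k=\xi_W+\delta\tau_k$.

For small $\delta>0$, every option satisfies $c_k(y)<\xi_W\le y_k$. Every product also satisfies $\sum_\ell\rho^W_{k\ell}y_\ell=y_k-\delta$. Thus $\Phi$ is a monotone contraction in the norm $\max_k|h_k|/y_k$.

Its fixed point $h^*=\lim_j\Phi^j0$ is nonnegative. Every feasible $h$ satisfies $h\ge\Phi^jh\to h^*$, so $h^*$ is the unique solution of the linear program.

Now fix any decision in $W$. Iterating (3) until the customer chooses gives
$$h^*_W\ge K_W\Big(z_Wr^W+\sum_{e=(W,X)}t_e\Lambda^eh^*_X\Big),\tag{4}$$
where $h^*_W$ is the restriction of $h^*$ to $W$. Equality holds for the decision of Algorithm 1.

Take any personalized policy and apply (4) repeatedly, using its decision at each prefix. For every $d$,
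$$\sum_Ws_W\psi^Wh^*_W\ge\sum_{|p|\le d}w(p)R_p+E_d,\qquad 0\le E_d\le\|h^*\|_\infty\,s^{\top}T^{d+1}\mathbf 1.$$
Since $E_d\to0$, the left side is at least $\mathrm{PERS}$. The output of Algorithm 1 gives equality at every step, so it attains this bound. ∎

## 4. Hardness of Approximation

### 4.1. From Personalization Gaps to Hardness

The reduction makes many copies of each category and lets the retailer steer customers among them. On satisfiable inputs, customers with different histories can be sent to different copies. On unsatisfiable inputs, steering is almost useless. The following lemma, proved in Appendix B, supplies this mechanism.

**Lemma 3 (Routing).** *Fix an integer $J\ge1$ and $\varepsilon\in(0,1)$. We are given finite sets $X,Y,\Gamma$ and distributions $D_j(x,y)$ on $\Gamma$, for $j\in[J]$, $x\in X$, and $y\in Y$. It is NP-hard to distinguish the following cases.*

- *Yes: There are a map $y^*:X\to Y$ and disjoint sets $\Gamma_1,\dots,\Gamma_J\subseteq\Gamma$ of total size at most $\varepsilon|\Gamma|$ such that every $D_j(x,y^*(x))$ is supported on $\Gamma_j$.*
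- *No: For every $F:\Gamma\to[0,1]$ with average $\bar F$, and for uniform $x\in X$,*
$$\mathbb E_x\max_{y,j}\big(\mathbb E_{D_j(x,y)}F-\bar F\big)^+\le\varepsilon.$$

**Theorem 2.** *Let $w$ be any profile, and let $\mathcal I$ be an assortment instance with $\mathrm{PERS}(\mathcal I)>0$. For every constant $\beta$ with $\mathrm{RAND}(\mathcal I)/\mathrm{PERS}(\mathcal I)<\beta\le1$, it is NP-hard to approximate $\mathrm P(w)$, or its optimal value, within a factor $\beta$.*

*Proof.* Scale prices to be at most one. We may assume that no purchase in one category leads to no purchase in the next. To arrange this, add a zero-price product to each category $W$. Let it receive all probability that previously went to $0_W$, inherit the cross-category rows of $0_W$, and pass to $0_W$ when unavailable. Offering this product never hurts and reproduces the original instance, so the benchmarks are unchanged. Let $n$ be the largest number of products in a category.

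*Construction.* Fix $\varepsilon\in(0,1)$. Choose $d_0\ge1$ so that the walks longer than $d_0$ have total weight at most $\varepsilon$. Let $\mathcal A$ be the set of walks of length at most $d_0$. Take an input of Lemma 3 whose indices $j$ are the walks of positive length in $\mathcal A$.

The new category $W$ contains one copy of the old category for each $(g,x)\in\Gamma\times X$. Within a copy, product $k$ is replaced by a list of *versions* $(k,y,a)$, where $y\in Y$ and $a\in\mathcal A$ ends at $W$. All versions have the price of $k$. The parameters are as follows.

- An unavailable version passes to the next one in its list. The last version moves according to row $k$ of $\rho^W$, entering the head of the selected product's list in the same copy.
- A customer who starts in $W$ draws a uniform copy and an initial state from $\psi^W$.
- Suppose she buys $(k,y,a)$ in copy $(g,x)$ and follows edge $e$. If $ae\in\mathcal A$, she independently draws $g'\sim D_{ae}(x,y)$, a uniform $x'$, and $\ell\sim\lambda^e_{k,\cdot}$. She enters the list of $\ell$ in copy $(g',x')$. If $ae\notin\mathcal A$, she makes no purchase.

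All copies share the no-purchase option. Each new category is an MC model of polynomial size.

*Yes case.* Choose a personalized policy $(S^a)$ for $\mathcal I$ with revenue at least $\mathrm{PERS}(\mathcal I)-\varepsilon$. Consider copy $(g,x)$ of $W$. If $g\in\Gamma_a$ for a walk $a$ ending at $W$, assign $a$ to this copy. Otherwise assign the length-zero walk at $W$. For the assigned walk $a$, offer the versions $(k,y^*(x),a)$ with $k\in S^a$.

With probability at least $1-\varepsilon$, the customer starts outside all the sets $\Gamma_a$. For the next $d_0$ steps, she is then routed to a copy assigned to her actual prefix. The revenue is therefore at least
$$(1-\varepsilon)\big(\mathrm{PERS}(\mathcal I)-2\varepsilon\big).\tag{5}$$

*No case.* Fix any assortments. Let $S_W(g,x)$ contain the old products that have an offered version in copy $(g,x)$. Let $\bar K_W$ be the average of $K_W(S_W(g,x))$. These averages describe a randomized policy for $\mathcal I$.

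Fix a walk $p$ of length $d$. Let $F_i(g,\ell)\in[0,1]$ be the expected final price for a customer entering $W_i$ at state $\ell$ in copy $(g,x)$, with $x$ uniform. Let $\bar F_i(\ell)$ be its average over $g$. Then $\bar F_d=\bar K_{W_d}r^{W_d}$. For $i<d$, put
$$\Delta_i(x)=\sum_{\ell\in\mathbf N_{W_{i+1}}}\max_{y,j}\big(\mathbb E_{D_j(x,y)}F_{i+1}(\cdot,\ell)-\bar F_{i+1}(\ell)\big)^+.$$
Lemma 3 gives $\mathbb E_x\Delta_i(x)\le n\varepsilon$.

Buying any version of $k$ in copy $(g,x)$ leads to an expected final price of at most $(\Lambda^{e_{i+1}}\bar F_{i+1})_k+\Delta_i(x)$. Averaging over the purchase and the copy gives
$$\bar F_i\le\bar K_{W_i}\Lambda^{e_{i+1}}\bar F_{i+1}+n\varepsilon\mathbf 1.$$
The matrices are stochastic, so these errors add along the walk. The revenue is at most
$$\mathrm{RAND}(\mathcal I)+\sum_pw(p)\min\{1,n|p|\varepsilon\}.\tag{6}$$

The sum in (6) tends to zero with $\varepsilon$, by dominated convergence. For small $\varepsilon$, the value (6) is strictly less than $\beta$ times (5). The revenue of a given solution can be computed to any fixed accuracy by truncating $w$. Hence a $\beta$-approximation distinguishes the two cases. ∎

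**Corollary 1.** *Suppose no walk of positive weight repeats a category. Let $\alpha^*(w)$ be the infimum of $\mathrm{OPT}/\mathrm{PERS}$ over assortment instances with $\mathrm{PERS}>0$. The optimal revenue can be estimated within a factor $\alpha^*(w)$ in polynomial time, and any better constant is NP-hard.*

*Proof.* Unfold the profile into a finite forest with one category for each prefix. Every category now has a unique history, so the unfolded profile is memoryless and Theorem 1 computes $\mathrm{PERS}$. This number satisfies $\alpha^*(w)\,\mathrm{PERS}\le\mathrm{OPT}\le\mathrm{PERS}$. The hardness follows from Theorem 2, since $\mathrm{RAND}=\mathrm{OPT}$. ∎

### 4.2. The Dichotomy

If (2) fails, then after possibly exchanging $b$ and $b'$ we have
$$\kappa=\frac{w(ab')\,w(a'b)}{w(ab)\,w(a'b')}\in[0,1).$$

**Theorem 3 (Dichotomy).** *If $w$ is memoryless, then $\mathrm P(w)$ is solvable in polynomial time. Otherwise, for any violation of (2) with ratio $\kappa$, it is NP-hard to approximate $\mathrm P(w)$ within any constant greater than $(1+\sqrt\kappa)/2$.*

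*Proof.* The first statement is Theorem 1. For the second, we build an instance for Theorem 2. Note that $a\ne a'$ and $b\ne b'$.

Place two products $k,k'$ in the category $W$ where the four walks meet, and set $\rho^W_{kk'}=1$. Let $k$ represent the last position of both $a$ and $a'$, as well as the first position of $b$. Let $k'$ represent the first position of $b'$. Create a separate product for every other position of each walk, even when categories repeat.

Along each walk, the corresponding edge matrix sends each product to the next one with probability one. The first products of $a$ and $a'$ receive arrival probabilities $x,x'\in(0,1/2]$. All remaining probability goes to no purchase. The last products of $b$ and $b'$ have prices $1/(xw(ab))$ and $1/(x'w(a'b'))$. All other prices are zero.

A personalized policy can offer every auxiliary product, sell $k$ after $a$, and sell $k'$ after $a'$. Thus $\mathrm{PERS}\ge2$.

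Every paying customer meets the pair $\{k,k'\}$ exactly once. Under a randomized policy, she buys $k$ and $k'$ with probabilities $q$ and $q'$ that do not depend on her prefix, and $q+q'\le1$. The revenue is at most $q(1+\kappa_1)+q'(1+\kappa_2)$, where
$$\kappa_1=\frac{x'w(a'b)}{xw(ab)},\qquad\kappa_2=\frac{xw(ab')}{x'w(a'b')}.$$
We have $\kappa_1\kappa_2=\kappa$. By choosing the rational ratio $x'/x$, we can bring $\max\{\kappa_1,\kappa_2\}$ arbitrarily close to $\sqrt\kappa$, including when $\kappa=0$. Theorem 2 completes the proof. ∎

**Remark 1 (Why the bidirectional model is hard).** In that model, $w(A\to B)$ and $w(B\to A)$ are positive, while $w(B\to A\to B)=0$. This violates (2) at $A$ with $\kappa=0$. The factor $1/2$ is therefore optimal whenever both directions have positive probability. The revision model gives the longer walks geometric weights, which restores (2).

## 5. Tight Thresholds for Mixtures of Forests

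Fix a mixture as in Section 2.2. The *role* of a category $W$ in $F_c$ is
$$\operatorname{role}_c(W)=\begin{cases}\textsf{first}&\text{if $W$ is a root of $F_c$},\\ \textsf{last}&\text{if $W$ is a leaf of $F_c$},\\ c&\text{otherwise.}\end{cases}$$
Classes that start in $W$ share its arrival distribution, and classes that end in $W$ value its products at the same prices. This is why the first two roles are common to all classes.

A *plan* $\sigma$ assigns one role to each category. It *serves* a root-to-leaf path $p$ of $F_c$ if $\sigma(W)=\operatorname{role}_c(W)$ for every $W$ on $p$. Define
$$\alpha=\max_{\nu}\min_p\Pr_{\sigma\sim\nu}[\sigma\text{ serves }p]=\min_\mu\max_\sigma\Pr_{p\sim\mu}[\sigma\text{ serves }p].\tag{7}$$
Here $p$ ranges over the root-to-leaf paths of all the forests. The equality is the minimax theorem.

For a plan $\sigma$, let $w_\sigma$ agree with $w$ on all prefixes of the paths that $\sigma$ serves, and let it be zero elsewhere.

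> **Algorithm 2 (Mixtures of forests).**
> 1. For every plan $\sigma$, run Algorithm 1 on $w_\sigma$ to obtain a solution $S_\sigma$.
> 2. Return the solution with the largest revenue $R_w(S_\sigma)$.

**Theorem 4.** *For every mixture of forests, Algorithm 2 runs in polynomial time and earns at least $\alpha\cdot\mathrm{PERS}\ge\alpha\cdot\mathrm{OPT}$. It is NP-hard to achieve any constant approximation ratio in $(\alpha,1]$.*

### 5.1. The Approximation Guarantee

We first check that $w_\sigma$ is memoryless. Consider the walks of positive $w_\sigma$-weight through a category $W$.

- If $\sigma(W)=\textsf{first}$, they all start at $W$.
- If $\sigma(W)=\textsf{last}$, they all end at $W$.
- If $\sigma(W)=c$, they all reach $W$ by the unique path from its root in $F_c$.

In each case, the matrix $(w_\sigma(ab))_{a,b}$ has at most one nonzero row or at most one nonzero column. Hence (2) holds.

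Fix a personalized policy, and let $R_p^*$ be its expected price on walk $p$. Theorem 1 gives
$$R_w(S_\sigma)\ge R_{w_\sigma}(S_\sigma)\ge\sum_pw_\sigma(p)R_p^*.$$
Every walk of positive weight is a prefix of a root-to-leaf path. For the optimal $\nu$ in (7), it follows that $\mathbb E_{\sigma\sim\nu}w_\sigma(p)\ge\alpha w(p)$. Averaging over $\sigma$ proves the guarantee. The number of plans is constant for fixed forests, so the running time is polynomial. ∎

### 5.2. The Matching Lower Bound

Forest paths do not repeat categories, so $\mathrm{RAND}=\mathrm{OPT}$. By Theorem 2, the following lemma completes the proof of Theorem 4.

**Lemma 4.** *For every $\varepsilon>0$, there is an assortment instance with $\mathrm{PERS}>0$ and $\mathrm{OPT}\le(\alpha+\varepsilon)\,\mathrm{PERS}$.*

We want to force each category to commit to one role. However, a product intended for a customer's last purchase can also be sold to a customer passing through. That sale is negligible only if the passing customer is headed for a much more expensive product. One price level per category cannot ensure this when the orders form cycles. We therefore give each category many price levels and show that no assortment can exploit the differences between them.

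*Proof.* Let $\mu$ be a rational optimal distribution in (7), and let $\gamma=\min_c\gamma_c$. Fix integers $L,B\ge2$.

An *interval* is a set $I=\{i2^d,\dots,(i+1)2^d-1\}\subseteq\{0,\dots,2^L-1\}$ with $1\le d\le L$. Write $I^-$ and $I^+$ for its lower and upper halves, and put $m(I)=\min I^+$. The weights $\pi(I)=|I|/(L2^L)$ sum to one.

*Products.* Every category has one list of products for each $x\in\{0,\dots,2^L-1\}$. List $x$ contains one block for each interval $I$ with $x\in I^-$, with longer intervals first. The block has a zero-price product $(x,I,j)$ for every role $j\ne\textsf{last}$. The list ends with one product of price $B^x$. Each unavailable product passes to the next one, and the final product passes to no purchase.

*Arrivals.* A customer *enters with tag $I$* if she starts at the head of block $(x,I)$ for a fresh uniform $x\in I^-$. Under $\psi^W$, she enters with tag $I$ with probability $\pi(I)B^{-m(I)}$.

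Consider an edge $(U,W)$ of $F_c$ and a purchase of $(x,I,\operatorname{role}_c(U))$ in $U$. If $W$ is not a leaf, the customer enters $W$ with tag $I$. If $W$ is a leaf, let $p$ be the root-to-leaf path ending there. For each $y\in I^+$, she starts at the head of list $y$ with probability
$$\frac{\gamma\mu(p)}{\gamma_c}\cdot\frac{B^{m(I)-y}}{|I^+|}.\tag{8}$$
These probabilities sum to at most one. All unspecified probability, including that in every other row, goes to no purchase.

*Personalized revenue.* At a non-leaf category, offer only the products of the customer's role. At a leaf, offer only the priced products. Her prefix determines her role, so this is a personalized policy. By (8), path $p$ contributes $\gamma\mu(p)$. Thus $\mathrm{PERS}\ge\gamma$.

*Common assortments.* Fix any assortments. Say that a customer *slips* if she passes her entire block at a non-leaf category.

After slipping from block $(x,I)$, she can reach only the final product or a block $(x,I')$ with $I'\subseteq I^-$. The final product has price $B^x\le B^{m(I)-1}$, and any such block has $m(I')\le m(I)-1$. Further slips only decrease $m$. By (8), a customer who leaves a category with tag $I'$ pays at most $B^{m(I')}$ in expectation at a following leaf.

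Consequently, a customer who starts with tag $I$ and slips pays at most $B^{m(I)-1}$ in expectation in any one category. Slipping customers contribute at most
$$|w|\sum_I\pi(I)B^{-m(I)}B^{m(I)-1}=|w|/B.$$

For the other customers, define two quantities:

- $g_W(I,j)$ is the fraction of $x\in I^-$ for which $(x,I,j)$ is the first offered product of its block in $W$.
- $f_W(Z)$ is the fraction of $x\in Z$ for which list $x$ in $W$ has no offered zero-price product.

For a given $x$, the events in these definitions are disjoint. Therefore
$$f_W(I^-)+\sum_jg_W(I,j)\le1.\tag{9}$$

A customer who does not slip pays only at leaves. To do so, she must buy the product of her role at every earlier category on the path. She must then pass all zero-price products of her final list. Write $c(p)$ for the class of $p$ and $W_p$ for its leaf. These customers contribute at most
$$\gamma\sum_I\pi(I)\sum_p\mu(p)\,f_{W_p}(I^+)\prod_{W\in p,\ W\ne W_p}g_W\big(I,\operatorname{role}_{c(p)}(W)\big).\tag{10}$$

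Suppose that $I^+$ were replaced by $I^-$ in (10). For fixed $I$, inequality (9) lets us draw a plan independently across categories. Give $W$ the role $\textsf{last}$ with probability $f_W(I^-)$ and role $j$ with probability $g_W(I,j)$, assigning any remainder arbitrarily. The sum over $p$ is then at most the expected $\mu$-weight served by this plan. By (7), it is at most $\alpha$.

It remains to bound the cost of the replacement. For uniform $x$, consider the values of $f_W$ on the nested intervals containing $x$, ending with $\{x\}$. They form a martingale in $[0,1]$ with $L$ increments. The increment at $I$ has absolute value $|f_W(I^+)-f_W(I^-)|/2$. The increments are orthogonal and the total variance is at most $1/4$, so
$$\sum_I\pi(I)\big(f_W(I^+)-f_W(I^-)\big)^2\le1/L.$$
By Cauchy–Schwarz, the replacement changes (10) by at most $\gamma/\sqrt L$. Hence
$$\mathrm{OPT}\le\gamma\big(\alpha+1/\sqrt L\big)+|w|/B.$$
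Taking $L$ and $B$ large proves the lemma. ∎

### 5.3. Special Cases

In an anchor model, a plan amounts to choosing the set of categories with role $\textsf{first}$. It serves the arcs leaving that set.

**Corollary 2.** *The optimal approximation ratio is:*

1. *$\lfloor m^2/4\rfloor/(m(m-1))$ for the anchor model of the complete digraph on $m\ge2$ categories;*
2. *$1/2$ for the anchor model of a bipartite graph with at least one edge, when every edge is present in both directions;*
3. *$1/k$ for $k$ classes that each follow a chain through the same $m\ge3$ categories.*

*Proof.* In the first case, a plan serves at most $\lfloor m^2/4\rfloor$ of the $m(m-1)$ arcs. A uniform set of size $\lfloor m/2\rfloor$ serves each arc with the stated probability. In the second case, opposite arcs cannot both be served, and choosing a uniform side of the bipartition attains $1/2$. In the third case, a plan serving class $c$ gives some category the role $c$. It therefore serves no other class, and a uniform choice of class is optimal. ∎

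**Remark 2 (Many categories).** Pairwise independent fair bits serve each arc of an anchor model with probability $1/4$. Such bits have a sample space of size $O(m)$. Running Algorithm 2 on these plans gives a deterministic polynomial-time $1/4$-approximation when the digraph is part of the input. By Corollary 2, no larger constant is possible unless P = NP.

## 6. Conclusion

Unless P = NP, Markovian complementarity permits efficient exact optimization precisely when the purchase order is memoryless. This condition allows cycles, so a retailer can model two-way complementarity and still optimize assortments and prices exactly. For mixtures of forests, the best possible guarantee is the game value (7), which is also the worst-case fraction of personalized revenue that common assortments retain.

Two questions remain open. Corollary 1 covers mixtures with shared edge matrices or several parents per category, but it only estimates the optimal revenue. We do not have an algorithm that finds assortments attaining that threshold in general. In addition, our lower bounds use general MC substitution and widely spread prices. Better ratios may be possible under multinomial logit substitution or bounded price ratios.

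## Appendix A. Proof of Lemma 2

The product form implies (2) directly.

For the converse, call a category *active* if it lies on a walk of positive weight. For an inactive category, set $s$, $z$, and the factors of all incident edges to zero. The product formula then holds for every walk that contains it.

For each active $W$, choose walks $a_W$ ending at $W$ and $b_W$ starting at $W$ with $w(a_Wb_W)>0$. For $a$ ending at $W$ and $b$ starting at $W$, define
$$f(a)=w(ab_W),\qquad g(b)=\frac{w(a_Wb)}{w(a_Wb_W)}.$$
Equation (2) gives $w(ab)=f(a)g(b)$.

Let $s_W$ and $z_W$ be the values of $f$ and $g$ on the length-zero walk at $W$. For an edge $e=(U,W)$ between active categories, put $t_e=g(eb_W)$. Every walk $a$ ending at $U$ then satisfies
$$f(ae)=w(aeb_W)=f(a)\,t_e.$$
Induction on the length gives the product formula.

Finally, let $p$ be a walk from an active $U$ to an active $W$. Then $w(a_Upb_W)=f(a_U)\prod_it_{e_i}$, and $f(a_U)>0$. Distinct walks $p$ give distinct walks $a_Upb_W$. Hence $\sum_d(T^d)_{UW}\le|w|/f(a_U)<\infty$. ∎

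## Appendix B. Proof of Lemma 3

We use the following standard consequence of the PCP and parallel repetition theorems (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity).

**Label Cover theorem.** *For every $\delta>0$, there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $\mathcal L,\mathcal R$ and a map $\pi_{uv}:\Sigma\to\Sigma'$ on every edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The task is to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a $\delta$ fraction of them.*

Set $q=\lceil J/\varepsilon\rceil$, $\eta=\varepsilon/3$, $\delta=\eta^3/q$, and $t=\lceil\eta^{-2}\rceil$. Define
$$X=\mathcal L^t,\qquad Y=\Sigma^t,\qquad\Gamma=\mathcal R\times[q]^{\Sigma'}.$$
To sample $(v,f)$ from $D_j(x,y)$, choose a uniform $i\in[t]$ and a uniform neighbor $v$ of $x_i$. Then choose $f:\Sigma'\to[q]$ uniformly subject to $f(\pi_{x_iv}(y_i))=j$. The alphabets, $q$, and $t$ are constant, so the construction has polynomial size.

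*Yes case.* Take a labeling that satisfies every edge. Let $y^*(x)$ list the labels of $x_1,\dots,x_t$. Let $\Gamma_j$ contain the pairs $(v,f)$ for which $f$ maps the label of $v$ to $j$. These sets are disjoint and have total density $J/q\le\varepsilon$. Each $D_j(x,y^*(x))$ is supported on $\Gamma_j$.

*No case.* Fix $F:\Gamma\to[0,1]$. For uniform $f$, write
$$F_v=\mathbb E\,F(v,f),\qquad F_{v,b,j}=\mathbb E[F(v,f)\mid f(b)=j].$$
The coordinates of $f$ are independent, so the centered projections of $F(v,\cdot)$ onto single coordinates are orthogonal. Therefore
$$\sum_{b\in\Sigma'}\frac1q\sum_{j\in[q]}(F_{v,b,j}-F_v)^2\le\operatorname{Var}F(v,\cdot)\le1.$$
It follows that the set $C_v=\{b:F_{v,b,j}>F_v+\eta\text{ for some }j\}$ has size at most $q/\eta^2$.

For $u\in\mathcal L$ and a uniform neighbor $v$, let
$$\chi(u)=\max_{a\in\Sigma}\Pr_v[\pi_{uv}(a)\in C_v],\qquad\varphi(u)=\mathbb E_vF_v.$$
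Label each $u$ by a maximizer, and label each $v$ by a uniform element of $C_v$ when this set is nonempty. The expected fraction of satisfied edges is at least $(\eta^2/q)\,\mathbb E_u\chi(u)$. This fraction is at most $\delta$, so $\mathbb E_u\chi(u)\le\eta$. Biregularity gives $\mathbb E_u\varphi(u)=\bar F$.

For all $x$, $y$, and $j$,
$$\mathbb E_{D_j(x,y)}F\le\eta+\frac1t\sum_{i=1}^t\big(\varphi(x_i)+\chi(x_i)\big).$$
For uniform $x$, the coordinates $x_i$ are independent. Consequently,
$$\mathbb E_x\max_{y,j}\big(\mathbb E_{D_j(x,y)}F-\bar F\big)^+\le2\eta+\mathbb E_x\Big|\frac1t\sum_{i=1}^t\varphi(x_i)-\bar F\Big|\le2\eta+t^{-1/2}\le\varepsilon.\qquad∎$$
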